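# Stochastic Power Control Without a Growing Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*—Luo, Ulukus, and Ephremides showed that stochastic power control (PC) converges to the minimum power vector when the interference function is standard, feasible, and Lipschitz, the bias is suitably small, and the variance of the estimate grows at most quadratically with the powers. We determine when this "growing condition" can be removed. We consider estimators that keep the powers nonnegative, have vanishing relative bias, and have a variance that is only locally bounded in the powers. No Lipschitz condition is imposed. For any nonsummable, square-summable step-size sequence, all such algorithms converge with probability one if and only if a number $\lambda$, defined through finite sets of weight vectors, is less than one. If $\lambda\ge1$, one of them diverges on every sample path. If $\lambda>1$, this also occurs with an unbiased estimator, for suitable step sizes. When $\lambda<1$ and the bias is small enough, the known bound on the error probability for nonvanishing step sizes also remains valid. For concave interference functions, feasibility alone implies $\lambda<1$. For convex ones, $\lambda$ is the Perron root of an explicit matrix.

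*Index Terms*—Concave Lyapunov functions, standard interference functions, stochastic approximation, stochastic power control.

## I. INTRODUCTION

Distributed power control (PC) lets the users of a wireless system meet their signal-to-interference ratio (SIR) targets with minimum power, using only local measurements [2]. Yates [3] showed that the iteration $p(n+1)=I(p(n))$ finds the minimum power vector $p^*$ whenever the interference function $I$ is standard and the targets are feasible. Algorithms that replace $I(p(n))$ by a noisy estimate were analyzed for linear interference functions in [4], [5].

Luo, Ulukus, and Ephremides [1] gave a general framework for such algorithms. Their Theorem 1 states probability one convergence. Their Theorem 4 bounds the probability of a fixed error by a multiple of the step size. Both assume that $I$ is Lipschitz and that the estimation variance is $O(1+\|p\|^2)$. The latter assumption is called the growing condition.

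Conditions of this type are customary in stochastic approximation. They appear in the max-norm theory of Tsitsiklis [6] and in the theorem of Borkar and Meyn [7]. The recent results of Nguyen *et al.* [8] allow heavy tails, but the noise magnitude must still grow at most linearly with the state. Bravo and Cominetti [9] allow the variance to grow with time, subject to summability conditions involving the step sizes. Arbitrary growth in the state can be handled by resetting the iterates whenever they leave an expanding sequence of sets [10], [11]. This changes the algorithm, and it requires a test on the whole power vector.

In this paper, we keep the algorithm of [1] and allow the variance to grow arbitrarily fast with the powers. We use instead the fact that powers are nonnegative. To each standard interference function we attach a number $\lambda$, the *certificate radius*. For feasible systems with $\lambda<1$, both convergence theorems of [1] hold without the Lipschitz and growing conditions (Theorems 1 and 2). If $\lambda\ge1$, no nonsummable step-size sequence tending to zero protects the algorithm against all estimators with vanishing bias (Theorem 3). Every feasible concave interference function has $\lambda<1$, and all four examples of [1] are concave. To our knowledge, this characterization is new. Its harder half is the converse, which shows that a *finite* certificate must exist whenever convergence is guaranteed.

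Theorems 1 and 2 also cover every feasible standard function under the growing condition, so they contain the corresponding results of [1]. That case uses known ideas from [6]. We include it because the proof in [1] uses a function with gradient $p-I(p)$, which for smooth $I$ exists only if the Jacobian of $I$ is symmetric.

Several other ingredients have precedents. Combining recurrence with local stability is a classical method [12]. The asymptotic interference function and its spectral radius were studied in [13], and concave and convex interference functions in [14]. The link between concave envelopes and martingale splitting is due to Aumann and Maschler [15]. Concave and min-of-linear Lyapunov functions are used for positive switched systems [16], [17]. Polyhedral approximation of Lyapunov functions goes back at least to [18].

Section II defines the algorithms, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

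## II. LOCALLY QUASI-STANDARD PC ALGORITHMS

There are $K$ users. Vector inequalities are componentwise, and $p>0$ means that every component is positive. We write $\|p\|=\max_i|p_i|$, $|p|=\sum_i|p_i|$, and $\Delta=\{p\ge0:|p|=1\}$. The all-ones vector is $\mathbf 1$, and the unit vectors are $\mathbf e_j$. "Homogeneous" means positively homogeneous of degree one.

*Definition 1 [3]:* A function $I$ on the nonnegative orthant is *standard* if $I(p)>0$, if $p\ge p'$ implies $I(p)\ge I(p')$, and if $\eta I(p)>I(\eta p)$ for all $\eta>1$. It is *feasible* if $p\ge I(p)$ for some $p$.

A feasible standard function has a unique fixed point $p^*>0$ [3]. The stochastic PC algorithm is

$$p(n+1)=(1-\alpha(n))p(n)+\alpha(n)\tilde I(n).\tag{1}$$

The initial vector $p(0)\ge0$ and the step sizes $0<\alpha(n)\le1$ are deterministic. The estimate $\tilde I(n)$ is measurable with respect to $\mathcal F_{n+1}$, where $(\mathcal F_n)$ is a filtration. We write $E_n$ for expectation given $\mathcal F_n$, and $t(n)=\sum_{k<n}\alpha(k)$.

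*Definition 2:* Algorithm (1) is *locally quasi-standard* if $I$ is standard and the following hold.

- Nonnegativity. $p(n)\ge0$ for all $n$.
- Mean condition. $\tilde I(n)=I(p(n))+g(n)+\xi(n)$, where $g(n)$ is $\mathcal F_n$-measurable and $E_n[\xi(n)]=0$.
- Bias condition. $\|g(n)\|\le\beta(n)(1+\|p(n)\|)$ for a deterministic sequence $\beta(n)\ge0$.
- Local variance condition. $E_n\|\xi(n)\|^2\le\Gamma(\|p(n)\|)$ for some nondecreasing $\Gamma:[0,\infty)\to[0,\infty)$.

Nonnegativity is implicit in [1], since $I$ is defined only for $p\ge0$. The quasi-standard algorithms of [1] are obtained by also requiring that $I$ be Lipschitz and that

$$\Gamma(r)\le K_2(1+r)^2\quad\text{for some constant }K_2.\tag{G}$$

## III. CONVERGENCE OF LOCALLY QUASI-STANDARD PC ALGORITHMS

### A. The Certificate Radius

The behavior of $I$ at high powers is described by

$$H(p)=\lim_{r\to\infty}\frac{I(rp+\mathbf 1)}{r}.\tag{2}$$

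For Lipschitz $I$, this is the function $I_\infty$ of [1].

*Lemma 1:* For standard $I$, the limit (2) exists, and $H$ is continuous, monotone, and homogeneous on the closed orthant. Moreover, $H(p)\le I(p)$ for $p>0$. For every $\eta>0$ there is a constant $C$ such that

$$I(p)\le H(p)+(\eta|p|+C)\mathbf 1,\qquad p\ge0.\tag{3}$$

*Definition 3:* A finite nonempty set $W$ of strictly positive vectors is a *$\mu$-certificate* if, for every $p\ge0$, some $w$ that minimizes $w^Tp$ over $W$ satisfies

$$w^TH(p)\le\mu\,w^Tp.$$

The *certificate radius* $\lambda=\lambda(H)$ is the infimum of all $\mu$ for which a $\mu$-certificate exists.

One may regard each $w$ as a price list. Under the list that makes the current powers cheapest, the asymptotic interference costs at most $\mu$ times as much as the powers. We compare $\lambda$ with the usual spectral radius [13], [19],

$$\rho=\inf_{u>0}\max_i H_i(u)/u_i .$$

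*Lemma 2:* Let $I$ be standard.

a) $\rho\le\lambda\le K\rho$. If $I$ is feasible, then $\rho<1$.

b) If $H$ is concave, in particular if $I$ is concave, then $\lambda=\rho$.

c) If $H$ is convex, then $\lambda$ is the Perron root of the matrix $[H(\mathbf e_1),\dots,H(\mathbf e_K)]$.

Appendix A proves both lemmas.

### B. Probability One Convergence

*Theorem 1:* Let $I$ be feasible and let (1) be locally quasi-standard. Suppose that

$$\sum_n\alpha(n)=\infty,\qquad\sum_n\alpha(n)^2<\infty,\tag{4}$$

$$\sum_n\alpha(n)(\beta(n)-\eta)^+<\infty\quad\text{for every }\eta>0.\tag{5}$$

Then, with probability one, either $p(n)\to p^*$ or $\|p(n)\|\to\infty$. If $\lambda<1$, or if (G) holds, then $p(n)\to p^*$ with probability one.

Appendix B contains the proof. Condition (5) holds if $\sum\alpha(n)\beta(n)<\infty$, as assumed in [1]. It also holds if $\beta(n)\to0$ at any rate.

When $\lambda<1$, the proof uses the variance only to make a localized noise series converge. By Chow's martingale convergence theorem [20], one may then use a locally bounded conditional moment of order $q\in(1,2]$ instead, with $\sum\alpha(n)^q<\infty$ in (4).

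### C. Convergence in Probability

The next result concerns step sizes that decrease slowly or stay constant.

*Theorem 2:* Let $I$ be feasible and let (1) be locally quasi-standard. Suppose that $\lambda<1$ or that (G) holds. For every $\epsilon>0$ there are $\beta_0>0$ and $C<\infty$, depending only on $I$, $\Gamma$, and $\epsilon$, with the following property. If $\sum\alpha(n)=\infty$, and if $\alpha(n)\le\alpha^*$ and $\beta(n)\le\beta_0$ for all large $n$, then

$$\limsup_{n\to\infty}P(\|p(n)-p^*\|>\epsilon)\le C\alpha^*.\tag{6}$$

Appendix C contains the proof. In [1, Theorem 4], the bias is $O(\sqrt{\alpha^*})$. This is below $\beta_0$ when $\alpha^*$ is small, and otherwise (6) is trivial after enlarging $C$.

### D. Necessity of a Certificate

*Theorem 3:* Let $I$ be standard and let $p(0)>0$.

a) Suppose that $\lambda\ge1$. For every step-size sequence with $\alpha(n)\to0$ and $\sum\alpha(n)=\infty$, there is a locally quasi-standard algorithm with $\beta(n)\to0$ such that $\|p(n)\|\to\infty$ on every sample path.

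b) Suppose that $\lambda>1$. There are a step-size sequence satisfying (4) and a locally quasi-standard algorithm with $g(n)\equiv0$ such that $\|p(n)\|\to\infty$ on every sample path.

In both cases, the noise satisfies the sure bound $\|\xi(n)\|^2\le\Gamma(\|p(n)\|)$.

Theorems 1 and 3 together give the characterization.

*Corollary 1:* Let $I$ be standard and feasible. Fix $p(0)>0$ and any step-size sequence satisfying (4). All locally quasi-standard algorithms with $\beta(n)\to0$ converge to $p^*$ with probability one if and only if $\lambda<1$.

Theorem 3 rests on the following lemma. It says that, when no certificate exists, a mean-preserving randomization can force growth with certainty.

*Lemma 3:* Let $H$ be a continuous, monotone, homogeneous self-map of the nonnegative orthant. Let $0<\mu<\lambda(H)$ and $0<\varepsilon\le1$. Put

$$J(x)=H(x)+\varepsilon|x|\mathbf 1,\qquad G(x)=x+hJ(x).$$

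For every sufficiently small $h>0$, there is a monotone homogeneous function $U\ge0$ with $U(\mathbf 1)=1$ and the following property. For each $y>0$, there is a random vector $Y>0$ taking finitely many values such that

$$E[Y]=y,\qquad U(G(Y))\ge(1+h\mu)U(y)\ \text{ surely}.\tag{7}$$

Lemma 3 is proved in Appendix D, and Theorem 3 in Appendix E.

## IV. EXAMPLES

### A. Concave Interference Functions

The matched-filter interference in [1] is affine. The interference under MMSE filtering, and under minimum-power base station assignment, is a minimum of affine functions. The same is true under limited diversity, because

$$\Big(\sum_k 1/I_i^{(k)}\Big)^{-1}=\min\Big\{\sum_k\theta_k^2I_i^{(k)}:\ \sum_k\theta_k=1\Big\}.$$

All four functions are therefore concave, and feasibility gives $\lambda<1$. The estimators that [1] uses in (1) satisfy $\tilde I_i\ge-\gamma_ip_i$, where $\gamma_i$ is the SIR target. The powers thus stay nonnegative if $\alpha(n)\le1/(1+\max_i\gamma_i)$.

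For an estimator not covered by [1], suppose that user $i$ obtains its matched-filter output $y_i$ only with probability $s(p_i)$. Here $s:[0,\infty)\to(0,1]$ is continuous. Let $\chi_i$ indicate this event, independently of $y_i$ given the past, and let $h_{ii}$ be the direct channel gain. The estimate

$$\tilde I_i=\frac{\gamma_i}{h_{ii}}\frac{\chi_i}{s(p_i)}y_i^2-\gamma_ip_i$$

is unbiased and is at least $-\gamma_ip_i$. Its variance is locally bounded, but is at least $(1/s(p_i)-1)\gamma_i^2p_i^2$. Hence (G) fails if $s$ tends to zero at high powers. For a feasible system and step sizes bounded as above, Theorems 1 and 2 apply however fast $s$ decays.

### B. Worst Case Interference

Let $I(p)=(1+s\|p\|)\mathbf 1$ with $0<s<1$. This function is standard, feasible, and Lipschitz. Here $\rho=s$, and Lemma 2c) gives $\lambda=Ks$. The factor $K$ in Lemma 2a) is therefore sharp.

For $Ks\ge1$, divergence can be seen directly. Start on a coordinate axis, and let $\bar p$ be the result of a noiseless step. Set $p(n+1)=|\bar p|\mathbf e_j$ with probability $\bar p_j/|\bar p|$. This is unbiased, and $|p(n+1)|\ge|p(n)|+K\alpha(n)$. If $\sum\alpha(n)=\infty$, the powers diverge surely. The local variance condition follows as in Appendix E.

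If $Ks\ge3$, divergence is possible even with positive estimates. Take $\alpha(n)=(n+n_0)^{-3/4}$ with $n_0$ large. Use the exact interference when $\|p(n)\|<1/\alpha(n)$. Otherwise, let

$$\tilde I(n)=\mathbf 1+3\|p(n)\|\mathbf e_j/\alpha(n)$$

with probability $s\alpha(n)/3$ for each $j$, and let $\tilde I(n)=\mathbf 1$ with the remaining probability. This estimator is unbiased, with variance $O(\|p\|^3)$.

Above the threshold, $\log\|p(n)\|$ gains at least $\log3$ with probability $Ks\alpha(n)/3$. Otherwise it changes by at least $\log(1-\alpha(n))$. By the strong law, the sum of these independent lower bounds is asymptotic to $(\frac{Ks}{3}\log3-1)t(n)$. This coefficient is positive, and $t(n)$ grows faster than $\log(1/\alpha(n))$. For large $p(0)$, the powers therefore diverge with probability close to one.

### C. A System That Needs Two Weight Vectors

Let $K=3$, $m=\min(p_1,p_2)$, and

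$$H(p)=(2m,\ \max(m,p_3),\ \max(m,p_3))^T.$$

For $a=(1,1,0)^T$ and $b=\mathbf e_3$, we have $H(a)+H(b)=2(a+b)$. Hence no single vector is a $\mu$-certificate with $\mu<2$.

On the other hand, $|H(p)|\le2|p|$, with equality only on the rays through $a$ and $b$. Let $u=(-3,2,1)^T$ and $W=\{\mathbf 1+\eta u,\ \mathbf 1-\eta u\}$. Near $a$, the first vector is the minimizer, and $u^T(H(a)-2a)=-1$. Near $b$, the second is the minimizer, and $-u^T(H(b)-2b)=-1$. By compactness of $\Delta$, for small $\eta>0$ the set $W$ is a $\mu$-certificate with some $\mu<2$.

Thus $I=\mathbf 1+sH$ has $\lambda<1$ for $s$ slightly above $1/2$, although no single weight vector shows this.

## V. CONCLUSION

For feasible standard interference functions, estimators with vanishing bias that keep the powers nonnegative, and step sizes satisfying (4), the growing condition can be replaced by local boundedness of the variance exactly when $\lambda<1$. For concave interference functions this requires nothing beyond feasibility.

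Two questions are not settled here. For unbiased estimators, the general converse covers $\lambda>1$ and a suitably chosen step-size sequence, but not $\lambda=1$ or every sequence. For the smaller class of nonnegative estimates, $\lambda<1$ is sufficient and feasibility is not, but we have not determined the exact threshold.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* If $\eta^{-1}p\le p'\le\eta p$ with $\eta>1$, then $\eta^{-1}I(p)\le I(p')\le\eta I(p)$. Hence $I$ is continuous on the open orthant.

For $s>1$, we have $I(srp+\mathbf 1)\le I(s(rp+\mathbf 1))\le sI(rp+\mathbf 1)$. So (2) is a decreasing limit of continuous functions of $p\ge0$, and $H$ is upper semicontinuous. It is clearly monotone and homogeneous. If $p'\to p$ and $0<\theta<1$, then eventually $p'\ge\theta p$, so $H(p')\ge\theta H(p)$. Thus $H$ is continuous.

For $p>0$ and $r\ge1$, we have $H(p)\le I(rp+\mathbf 1)/r\le I(p+\mathbf 1/r)$. Letting $r\to\infty$ gives $H(p)\le I(p)$.

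By Dini's theorem, the convergence in (2) is uniform on $\Delta$. Hence $I(p)\le I(p+\mathbf 1)\le H(p)+\eta|p|\mathbf 1$ for large $|p|$. Since $I$ is bounded on bounded sets, (3) follows. $\square$

*Proof of Lemma 2:* a) Suppose that $u>0$ and $H(u)\le\mu u$. Put $w_i=1/u_i$. Then $p\le(w^Tp)u$, so $w^TH(p)\le K\mu\,w^Tp$. Hence $\lambda\le K\rho$.

For $\eta>0$, Brouwer's theorem gives $u_\eta\in\Delta$ with $H(u_\eta)+\eta\mathbf 1=\nu_\eta u_\eta$. Here $u_\eta>0$, so $\nu_\eta\ge\rho$. A subsequential limit as $\eta\to0$ gives $u\in\Delta$ with $H(u)=\nu u$ and $\nu\ge\rho$. Testing a $\mu$-certificate at $u$ yields $\mu\ge\nu$. Hence $\lambda\ge\rho$.

If $I$ is feasible, then $H(p^*)\le I(2p^*)/2<p^*$, so $\rho<1$.

For the other two parts, suppose that $H(p)\le Ap$ for all $p\ge0$, where $A\ge0$ has Perron root $r(A)$. For $\mu>r(A)$, the vector $w^T=\sum_{k\ge0}\mu^{-k}\mathbf 1^TA^k$ is positive and satisfies $w^TA\le\mu w^T$. Therefore $\lambda\le r(A)$.

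b) Let $u>0$ satisfy $H(u)\le\mu u$. Take as the rows of $A$ supergradients of the $H_i$ at $u$. By homogeneity, $H(p)\le Ap$ and $Au=H(u)$. Testing at the unit vectors shows that $A\ge0$. Thus $\lambda\le r(A)\le\mu$, which gives $\lambda\le\rho$.

c) Let $A=[H(\mathbf e_1),\dots,H(\mathbf e_K)]$. Convexity and homogeneity give $H(p)\le Ap$, so $\lambda\le r(A)$. Conversely, let $W$ be a $\mu$-certificate and put $v_j=\min_{w\in W}w_j>0$. Every $w\in W$ satisfies $w\ge v$, so testing at $\mathbf e_j$ gives $v^TH(\mathbf e_j)\le\mu v_j$. Thus $v^TA\le\mu v^T$, and $r(A)\le\mu$. $\square$

## APPENDIX B
## PROOF OF THEOREM 1

Suppose for the moment that $\lambda<1$. Take a certificate $W$ with constant below one, and put $V(p)=\min_{w\in W}w^Tp$. On the orthant, $V$ is bounded above and below by positive multiples of $\|p\|$. By (3), there are $c\in(0,1)$ and $C$ such that, for each $p\ge0$, some minimizer $w$ satisfies

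$$w^TI(p)\le(1-c)V(p)+C.\tag{8}$$

This is the only consequence of $\lambda<1$ that we use.

In this appendix and the next, we choose units so that $p^*=\mathbf 1$. This preserves (8), with rescaled weights, and affects the other hypotheses only through constants. Put $\kappa=\|I(2\cdot\mathbf 1)\|/2$. Then $1/2\le\kappa<1$, and monotonicity and scalability give

$$\|I(p)\|\le\kappa\max(2,\|p\|).\tag{9}$$

Nonnegativity, (9), and the bias condition show by induction that $E\|p(n)\|<\infty$ for every $n$.

Let $\Pi_{n,m}=\prod_{j=n}^{m-1}(1-\alpha(j))$ and $\pi_{k,m}=\alpha(k)\Pi_{k+1,m}$. These satisfy $\Pi_{n,m}+\sum_{k=n}^{m-1}\pi_{k,m}=1$. We say that $S(\eta)$ *holds from $N$* if

$$\sup_{k\ge N}\alpha(k)\le\eta,\qquad\sum_{k\ge N}\alpha(k)(\beta(k)-\eta)^+\le\eta.$$

In that case, for $m\ge n\ge N$,

$$\sum_{k=n}^{m-1}\pi_{k,m}\beta(k)\le2\eta,\qquad\sum_{k=n}^{m-1}\pi_{k,m}^2\le\eta.\tag{10}$$

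*Lemma 4:* Suppose that $\lambda<1$ or that (G) holds. There are positive constants $\eta_0,C_0,T_0$, depending only on $I$ and $\Gamma$, with the following property. If $S(\eta_0)$ holds from $N$ and $m\ge n\ge N$, then

$$E_n\|p(m)\|\le C_0(1+\|p(n)\|).\tag{11}$$

If also $t(m)-t(n)\ge T_0$, then

$$E_n\|p(m)\|\le\tfrac14\|p(n)\|+C_0.\tag{12}$$

*Proof:* First let $\lambda<1$, and put $Z(k)=1+V(p(k))$. With $w$ chosen as in (8) at $p(k)$, we have $E_kV(p(k+1))\le w^TE_k[p(k+1)]$. Hence, for some constant $C_1$,

$$E_kZ(k+1)\le\big(1-c\alpha(k)+C_1\alpha(k)\beta(k)\big)Z(k)+C_1\alpha(k).$$

Take $\eta_0=c/(2C_1)$. The coefficient of $Z(k)$ is at most

$$\big(1-c\alpha(k)/2\big)\big(1+2C_1\alpha(k)(\beta(k)-\eta_0)^+\big).$$

The product of the second factors over $k\ge N$ is at most $e^c<3$. Iterating gives

$$E_nZ(m)\le3e^{-c(t(m)-t(n))/2}Z(n)+6C_1/c,$$

which proves (11) and (12).

Now assume (G). Write $[X]=(E_n\|X\|^2)^{1/2}$ and $Q(m)=1+\max_{n\le k\le m}[p(k)]$, which is finite by induction. Put

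$$D(m)=\sum_{k=n}^{m-1}\pi_{k,m}(g(k)+\xi(k)).$$

By (10) and the orthogonality of martingale differences,

$$[D(m)]\le\big(2\eta_0+\sqrt{KK_2\eta_0}\big)Q(m)\le\theta Q(m),$$

where $\theta=(1-\kappa)/32$ and $\eta_0$ is small enough. The vector $y=p-D$ satisfies $y(m+1)=(1-\alpha(m))y(m)+\alpha(m)I(p(m))$. By (9),

$$[y(m+1)]\le\big(1-(1-\kappa)\alpha(m)\big)[y(m)]+\alpha(m)(2+\theta Q(m)).$$

Since $Q$ is nondecreasing,

$$[p(m)]\le e^{-(1-\kappa)(t(m)-t(n))}\|p(n)\|+\frac2{1-\kappa}+\frac{Q(m)}{16}.$$

Taking maxima gives $Q(m)\le2\|p(n)\|+C$ for a constant $C$. Substituting this back proves (11) and (12). $\square$

The next lemma is a pathwise sandwich argument in the manner of [6]. Given $n$ and $R$, put

$$M(j)=\sum_{k=n}^{j-1}\alpha(k)\xi(k)1_{\{\|p(k)\|\le R\}},\qquad M^*(j)=\max_{n\le l\le j}\|M(l)\|.$$

*Lemma 5:* Let $R\ge2$ and $0<\epsilon<1$. There are $\delta,T>0$, depending only on $I,R,\epsilon$, with the following property. Suppose that $S(\delta/(1+R))$ holds from $n$, that $\|p(n)\|\le R/2$, and that $M^*(m)\le\delta$. Then:

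- $\|p(j)\|\le R$ for $n\le j\le m$;
- $\|p(m+1)\|\le R+2M^*(m+1)$;
- $\|p(m)-\mathbf 1\|\le\epsilon$ if $t(m)-t(n)\ge T$.

*Proof:* By scalability, there are $\theta<1<\theta'$ such that $I(r\mathbf 1)\le\theta r\mathbf 1$ for $r\ge1+\epsilon$, and $I(r\mathbf 1)\ge\theta'r\mathbf 1$ for $r\le1-\epsilon$. Also $I(r\mathbf 1)\ge I(0)>0$. Hence there is $b\in(0,1]$ such that

$$I(r\mathbf 1)\le(r-b)\mathbf 1\ \ (r\ge1+\epsilon),\qquad I(r\mathbf 1)\ge(r+b)\mathbf 1\ \ (0\le r\le1-\epsilon).\tag{13}$$

Take $\delta=\min\{(1-\kappa)R/4,\ b/32\}$, and put

$$D(j)=\sum_{k=n}^{j-1}\pi_{k,j}(g(k)+\xi(k))1_{\{\|p(k)\|\le R\}}.$$

The factors $\Pi_{k+1,j}$ are nondecreasing in $k$ and lie in $[0,1]$. Summation by parts and (10) give $\|D(j)\|\le2\delta+2M^*(j)$.

If $\|p(k)\|\le R$ for $n\le k<j$, then for $n\le l\le j$,

$$p(j)=\Pi_{l,j}p(l)+\sum_{k=l}^{j-1}\pi_{k,j}I(p(k))+D(j)-\Pi_{l,j}D(l).\tag{14}$$

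Taking $l=n$ and using (9), we get $\|p(j)\|\le\kappa R+2\delta+2M^*(j)$. The first two assertions follow by induction.

For the third, suppose that $r_-\mathbf 1\le p(k)\le r_+\mathbf 1$ for $l\le k\le m$. Initially this holds with $l=n$, $r_-=0$, and $r_+=R$. Consider $j\le m$ with $t(j)-t(l)\ge\log(4R/b)$. Then $\Pi_{l,j}R\le b/4$, and the last two terms of (14) have total norm at most $8\delta\le b/4$. By (13),

$$p(j)\le(r_+-b/2)\mathbf 1\ \text{ if }r_+\ge1+\epsilon,\qquad p(j)\ge(r_-+b/2)\mathbf 1\ \text{ if }r_-\le1-\epsilon.$$

After $\lceil2R/b\rceil$ such rounds, $r_+\le1+\epsilon$ and $r_-\ge1-\epsilon$. Each round uses at most $1+\log(4R/b)$ units of the time $t$, which defines $T$. $\square$

*Proof of Theorem 1:* By (4) and (5), for every $\eta>0$, $S(\eta)$ holds from some index. For every integer $R$, the series $\sum_k\alpha(k)\xi(k)1_{\{\|p(k)\|\le R\}}$ is an $L^2$-bounded martingale. With probability one, all these series converge.

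Take such a path with $\liminf\|p(n)\|<\infty$, and an integer $R\ge2$ with $\liminf\|p(n)\|<R/2$. Given $\epsilon\in(0,1)$, some large $n$ satisfies the hypotheses of Lemma 5 for all $m\ge n$. Hence $\limsup\|p(m)-\mathbf 1\|\le\epsilon$. This proves the first assertion.

If $\lambda<1$ or (G) holds, then (11) gives $\sup_mE\|p(m)\|<\infty$. By Fatou's lemma, $\liminf\|p(m)\|<\infty$ with probability one. This excludes divergence. $\square$

## APPENDIX C
## PROOF OF THEOREM 2

We may assume that $\epsilon<1$. Put $L=\max(4C_0,2)$ and $R=2L$. Take $\delta$ and $T$ from Lemma 5, and enlarge $T$ so that $T\ge T_0$. Let $\beta_0=\min\{\eta_0,\delta/(1+R)\}$.

If $\alpha^*>\beta_0$, then (6) holds with $C=1/\beta_0$. Otherwise, $S(\beta_0)$ holds from some $N$.

For large $m$, let $n=n(m)\ge N$ be the largest index with $t(m)-t(n)\ge T$. Then $t(m)-t(n)\le T+1$, and $n(m)\to\infty$. Write $M^*=M^*(m)$. Doob's inequality, applied to each coordinate, gives

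$$E_n[(M^*)^2]\le4K\Gamma(R)(T+1)\alpha^*.\tag{15}$$

Define $f(p)=\|p\|1_{\{\|p\|>L\}}$. If $\|p(n)\|>L$, then (12) gives $E_nf(p(m))\le\frac12f(p(n))$.

Suppose instead that $\|p(n)\|\le L$. On $\{M^*\le\delta\}$, Lemma 5 gives $\|p(m)-\mathbf 1\|\le\epsilon$, so $f(p(m))=0$. On the complementary event, let $\tau\le m$ be the first index with $\|M(\tau)\|>\delta$. Lemma 5, applied up to time $\tau-1$, gives $\|p(\tau)\|\le R+2M^*$. Applying (11) on each event $\{\tau=j\}$, we obtain

$$E_nf(p(m))\le C_0E_n\big[(1+R+2M^*)1_{\{M^*>\delta\}}\big]\le C_0\Big(\frac{1+R}{\delta^2}+\frac2\delta\Big)E_n[(M^*)^2].$$

Combining the two cases with (15) gives

$$Ef(p(m))\le\tfrac12Ef(p(n(m)))+C_2\alpha^*,$$

where $C_2$ depends only on $I,\Gamma,\epsilon$. By (11), the sequence $Ef(p(m))$ is bounded. Hence $\limsup Ef(p(m))\le2C_2\alpha^*$. Finally, Lemma 5 gives

$$P(\|p(m)-\mathbf 1\|>\epsilon)\le Ef(p(n(m)))/L+P(M^*>\delta).$$

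Together with (15), this proves (6). $\square$

## APPENDIX D
## PROOF OF LEMMA 3

Fix $\nu$ with $\mu<\nu<\lambda(H)$, and $B\ge1$ with $|H(x)|\le B|x|$. For a nonnegative homogeneous function $f$ that is bounded on $\Delta$, define

$$(\operatorname{cav}f)(y)=\sup\Big\{\sum_jf(y^j):\ y=\sum_jy^j,\ y^j\ge0\Big\},$$

where the sums are finite. This function is finite, nonnegative, homogeneous, and superadditive. It is therefore concave and monotone. Define

$$f_0(x)=|x|,\qquad f_{N+1}=\operatorname{cav}\max\Big\{f_0,\ \frac{f_N\circ G}{1+h\nu}\Big\}.$$

By induction, $f_N$ is nondecreasing in $N$.

*Step 1: If $h$ is small, then $f_N(\mathbf 1)\to\infty$.* Let $\delta=\varepsilon/(4B)$, and let $L$ be the symmetric matrix $\mathrm{Id}+\delta\mathbf 1\mathbf 1^T$. For $p\in\Delta$, put

$$x=Lp,\qquad z=H(x)+\tfrac\varepsilon2\mathbf 1,\qquad x^-=x-hz.$$

We have $x\ge\delta\mathbf 1$ and $J(x)\ge z+\frac\varepsilon2\mathbf 1$. By uniform continuity of $J$ on bounded sets, for all small $h$ and all $p\in\Delta$,

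$$x^-\ge0,\qquad J(x^-)\ge z.$$

In particular, $G(x^-)\ge x$. Fix such an $h$.

Suppose that $f_N(\mathbf 1)$ is bounded. Since $f_N(x)\le\|x\|f_N(\mathbf 1)$, the limit $V=\lim f_N$ is finite. It is concave, monotone, and homogeneous, and it satisfies $V\ge f_0$ and $V\circ G\le(1+h\nu)V$. Therefore,

$$V(x^-)\ge V(x)/(1+h\nu).\tag{16}$$

At each point of the open orthant, $V$ is continuous and has a supergradient $w$. By homogeneity, $w^Tx'\ge V(x')$ for all $x'\ge0$, with equality at that point. In particular, $w\ge\mathbf 1$. By compactness of $L\Delta$, there is a finite set $W_0$ of such vectors with

$$\min_{w\in W_0}w^Tx\le V(x)+h\varepsilon/4,\qquad x\in L\Delta.$$

Let $w$ attain this minimum at $x=Lp$. By (16),

$$h\,w^Tz=w^Tx-w^Tx^-\le V(x)+\frac{h\varepsilon}4-\frac{V(x)}{1+h\nu}\le h\nu\,w^Tx+\frac{h\varepsilon}4.$$

Since $w^T\mathbf 1\ge1$, it follows that $w^T(H(x)+\frac\varepsilon4\mathbf 1)\le\nu\,w^Tx$. Also,

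$$LH(p)=H(p)+\delta|H(p)|\mathbf 1\le H(x)+\tfrac\varepsilon4\mathbf 1.$$

Hence $(Lw)^TH(p)\le\nu(Lw)^Tp$. The vector $Lw$ minimizes the inner product with $p$ over $LW_0$. By homogeneity, $LW_0$ is a $\nu$-certificate. This contradicts $\nu<\lambda(H)$.

*Step 2: Construction of $U$ and $Y$.* By Step 1, we can choose $N$ with $h\varepsilon f_N(\mathbf 1)\ge1+h\nu$. Since $G(x)\ge h\varepsilon|x|\mathbf 1$, we have $f_N\circ G\ge(1+h\nu)f_0$. Consequently,

$$f_N\le f_{N+1}=\frac{\operatorname{cav}(f_N\circ G)}{1+h\nu}.$$

Put $U=f_N/f_N(\mathbf 1)$. For $y>0$, we have $U(y)>0$. Since $\nu>\mu$, there is a decomposition $y=\sum_{j=1}^my^j$ with

$$\Sigma:=\sum_jU(G(y^j))>(1+h\mu)U(y).$$

Replace each $y^j$ by $(1-\theta)y^j+\theta y/m$, with $\theta>0$ small. This preserves the sum and makes each term strictly positive. By monotonicity and homogeneity, it also preserves the strict inequality.

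Now put $q_j=U(G(y^j))/\Sigma>0$, and let $Y=y^j/q_j$ with probability $q_j$. Then $E[Y]=y$, and $U(G(Y))=\Sigma$ for every outcome. $\square$

## APPENDIX E
## PROOF OF THEOREM 3

In both constructions, the process has finitely many possible histories up to each time $n$. Moreover, $|p(n)|$ is bounded below by a deterministic sequence tending to infinity. Hence, for each $R$, the noise $\xi(n)$ has only finitely many possible values over all times and histories with $\|p(n)\|\le R$. Let $\Gamma(R)$ be the largest corresponding value of $\|\xi(n)\|^2$, or zero if there is none. This gives the sure noise bound.

*Proof of a):* For $k\ge1$, the map $(1+1/k)H$ has certificate radius greater than one. Apply Lemma 3 to this map with $\varepsilon=1/k$ and some $\mu_k>1$. Choose $h_k$ so small that also

$$(1-h_k)(1+h_k\mu_k)>1.\tag{17}$$

Denote the resulting functions by $J_k,G_k,U_k$. The function $\Phi_k=U_k\circ G_k$ is bounded above and below by positive multiples of $|x|$.

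The algorithm runs in stages, and all its iterates are strictly positive. In stage 0, let $\tilde I(n)=\max\{I(p(n)),2p(n)\}$ componentwise. Then $p(n+1)\ge(1+\alpha(n))p(n)$, and the bias condition holds with $\beta(n)=2$.

In stage $k\ge1$, the estimate has conditional mean $\max\{I(p(n)),J_k(p(n))\}$. Since $I\ge H$ at positive vectors,

$$0\le g(n)\le\big(H(p(n))+|p(n)|\mathbf 1\big)/k .$$

So the bias condition holds with $\beta(n)=O(1/k)$.

Divide stage $k$ into blocks. A block starting at time $n$ ends at the first $m$ for which $\Pi:=\prod_{j=n}^{m-1}(1-\alpha(j))\le1-h_k$. Since $\alpha(n)\to0$, (17) gives a constant $q_k>1$ such that $\Pi(1+h_k\mu_k)\ge q_k$ for every block that starts late enough.

Use no noise before the last step of a block. If $p(n)=x$, then $p(j)\ge\Pi x$ for $n\le j<m$. The conditional mean $y$ of $p(m)$ therefore satisfies

$$y\ge\Pi x+(1-\Pi)J_k(\Pi x)\ge\Pi\,G_k(x).$$

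Let $p(m)$ be the vector $Y$ of Lemma 3 with mean $y$. That is, set $\xi(m-1)=(Y-y)/\alpha(m-1)$. By (7),

$$\Phi_k(p(m))\ge(1+h_k\mu_k)U_k(y)\ge q_k\Phi_k(x).$$

Thus there is a constant $c_k>0$ with the following property. After $l$ completed blocks of stage $k$, and throughout the next block, $|p|$ is at least $c_kq_k^l$ times its value at the start of the stage.

It remains to choose the stage lengths. Continue stage $k-1$ until two requirements are met: all later blocks are late enough for stage $k$, and the deterministic lower bound on $|p|$ exceeds $k/c_k$. Both are met after a finite deterministic time. We start stage $k$ then, at a block boundary if $k\ge2$, and give it at least one block. Throughout stage $k$, we have $|p(n)|\ge k$. Also $\beta(n)\to0$. $\square$

*Proof of b):* We first construct a divergent auxiliary process with a rapidly vanishing bias. We then pay for that bias from a reserve contained in $p(0)$.

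Fix $1<\mu<\lambda$, and choose $B$ with $|H(x)|+K|x|\le B|x|$. Put

$$A=(1+K)e^B,\qquad\eta_k=(2A)^{-k},\qquad L_\delta=\mathrm{Id}+\delta\mathbf 1\mathbf 1^T.$$

Apply Lemma 3 along sequences $\varepsilon_k,h_k\to0$, with each $1/h_k$ an integer. Denote the resulting functions by $G_k,U_k$.

The $U_k$ are monotone and homogeneous, and $\min_ix_i\le U_k(x)\le\|x\|$. They are therefore equicontinuous on compact subsets of the open orthant. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly there to a positive function. After thinning it further and relabeling, we have $\varepsilon_k,h_k\le\eta_k$, and $U_{k+1}\ge(1-\eta_k)U_k$ on $L_{\eta_k}\Delta$. Consequently,

$$U_{k+1}(L_{\eta_k}y)\ge(1-\eta_k)U_k(y),\qquad y\ge0.\tag{18}$$

Stage $k\ge1$ consists of $1/h_k$ steps of size $\alpha(n)=h_k/(1+h_k)$. These step sizes satisfy (4).

*The auxiliary process.* Choose $x(0)>0$ so small that $L_{B+3}x(0)\le p(0)$. For $n$ in stage $k$, put

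$$y(n)=\frac{G_k(x(n))}{1+h_k},\qquad z(n)=U_k(y(n)).$$

Let $\bar x(n)=y(n)$, except at the last step of the stage, where $\bar x(n)=L_{\eta_k}y(n)$. Let $x(n+1)$ be the random vector of Lemma 3 with mean $\bar x(n)$, using the parameters of the stage that contains step $n+1$.

We have $(1+h\mu)/(1+h)=1+(\mu-1)\alpha$ when $\alpha=h/(1+h)$. Hence (7) and (18) give, surely,

$$B|x(n)|\ge z(n)\ge z(0)\prod_{k\ge1}(1-\eta_k)\prod_{j=1}^n\big(1+(\mu-1)\alpha(j)\big)\longrightarrow\infty.\tag{19}$$

*The reserve.* For $n$ in stage $k$, write $x=x(n)$ and $h=h_k$. Then

$$(1+h)\bar x(n)\le x+hH(x)+d(n)|x|\mathbf 1,\qquad(1+h)|\bar x(n)|\le a(n)|x|.\tag{20}$$

Here $d(n)=h\eta_k$ and $a(n)=1+hB$, except at the last step of the stage. At that step, $d(n)=(h+1+B)\eta_k$ and $a(n)=(1+hB)(1+K)$.

Over stage $k$, the sum of the $d(n)$ is $(B+2)\eta_k$, and the product of the $a(n)$ is at most $A$. Define

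$$\delta(0)=B+3,\qquad\delta(n+1)=\frac{\delta(n)-d(n)}{a(n)}.$$

Every $\delta(n)$ is positive, because

$$\delta(n)\prod_{j<n}a(j)\ge B+3-(B+2)\sum_{k\ge1}\eta_kA^k=1.$$

*The algorithm.* We maintain the inequality $p(n)\ge L_{\delta(n)}x(n)$, which holds at $n=0$. Suppose that it holds at time $n$, and let

$$\bar p=\frac{p(n)+hI(p(n))}{1+h}$$

be the result of a noiseless step. Since $p(n)\ge x>0$, we have $I(p(n))\ge H(x)$. By (20),

$$(1+h)\bar p\ge x+hH(x)+\delta(n)|x|\mathbf 1\ge(1+h)L_{\delta(n+1)}\bar x(n).$$

Define

$$p(n+1)=\bar p+L_{\delta(n+1)}\big(x(n+1)-\bar x(n)\big).$$

This is a step of (1) with $g(n)=0$ and $E_n[\xi(n)]=0$. It also gives $p(n+1)\ge L_{\delta(n+1)}x(n+1)>0$, which completes the induction. By (19), the powers diverge on every sample path. $\square$
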